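# What the Third Factor Buys: Local Learning of Independent Components of Even Order $k$ from about $M^{k/2}$ Instead of $M^{k-1}$ Samples

Claude

*Autonomous unpublished manuscript*

**Three-factor learning rules are usually proposed as local substitutes for non-local algorithms. We prove that the third factor also changes the number of samples that learning takes. Consider $M$-dimensional linear mixtures of independent sources with exponential tails, and fix an even $k\ge4$. We multiply the principal component term of the error-gated Hebbian rule by a power of its own input signal. We then train a feedforward network in stages, with block updates and one broadcast scalar per sample. For noiseless mixtures with polynomially bounded condition number, $\tilde O(M)$ neurons extract every source whose $k$th cumulant is bounded away from zero, in one pass over $\tilde O(M^{k/2})$ samples. If the mixing is well conditioned and all sources have such a cumulant, the same number of samples identifies the mixing directions in Gaussian noise of unknown bounded covariance. Conversely, take white mixtures of bounded sources with densities of bounded variation and Gaussian moments below order $k$. A Hebbian neuron whose postsynaptic factor sees the current input only through its own output then needs $M^{k-1}$ samples, up to logarithms, for every nonlinearity, learning rate and block length. The exponent $k/2$ is conjectured to be optimal among all polynomial-time algorithms.**

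A synapse has access to the activities of the two neurons that it connects and to a few diffuse signals. Isomura and Toyoizumi showed that this information can support independent component analysis (ICA)[1] and principal component analysis (PCA)[2]. Their error-gated Hebbian rule (EGHR) multiplies the Hebbian product by a global scalar. They analyzed its fixed points and their linear stability, and proposed it for high-dimensional noisy inputs. They left open how to extract weak super-Gaussian sources from strong noise. Later work derived related gated rules[3,4]. These studies do not determine how long learning takes from a random start, or whether the gate helps.

The difficulty of finding a source depends on the order $k$ of its first nonzero cumulant beyond the variance. For a symmetric source, $k$ is even. Standard online Hebbian and gradient rules need about $M^{k-1}$ samples to find one such direction[5,6], and a finite-sample guarantee for one component of a full mixture uses $\tilde O(M^4)$ samples when $k=4$[7]. Lower bounds for low-degree polynomials indicate that efficient algorithms need about $M^{k/2}$ samples[8,9]. A non-local batch method reaches this threshold for noiseless ICA with $k=4$[8]. Smoothed or overparameterized gradient methods reach it for a single hidden direction[10,11]. For unknown Gaussian noise, non-local methods with polynomial sample bounds are known[12,13].

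Here we show that a local rule reaches the threshold for all sources at once, at every even order, and in unknown Gaussian noise. We first define the rule and state its guarantees. Next, we show that ungated rules are polynomially slower. Finally, we discuss earlier ideas and the limits of the results. All proofs are in Methods.

## Results

**Generative model.** The inputs are independent samples of
$$\mathbf x=A\mathbf s+\mathbf z,\qquad A=(\mathbf a_1,\dots,\mathbf a_J)\in\mathbb R^{M\times J},\quad J\le M .$$
The sources $s_j$ are independent, with zero mean and unit variance. They have exponential tails: $\langle|s_j|^p\rangle^{1/p}\le bp$ for all $p\ge1$, where $\langle\cdot\rangle$ denotes expectation. The noise $\mathbf z$ is centered Gaussian and independent of $\mathbf s$.

We fix an even $k\ge4$, put $q\equiv k/2-2$, and write $\kappa_j$ for the $k$th cumulant of $s_j$. The constants $k$, $b\ge1$, $\kappa_0\in(0,1]$ and $D>0$ are known and do not depend on $M$. All other constants may depend on them. We write $\ell\equiv\log M$, and $\tilde O$ hides a constant power of $\ell$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\ell^2}$ for large $M$.

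**An error-gated rule of order $k$.** For a layer $\mathbf u=W\mathbf x$, the PCA term of the EGHR uses the global signals[2]
$$E_u\equiv\tfrac12(|\mathbf u|^2-\langle|\mathbf u|^2\rangle),\qquad E_x\equiv\tfrac12(|\mathbf x|^2-\langle|\mathbf x|^2\rangle).$$
Our rule is
$$\Delta W=\eta\,\{m\,\mathbf u\mathbf x^T\},\qquad m\equiv(2E_x)^q(E_u-E_x).\tag{1}$$
For $k=4$, the product $m\,\mathbf u\mathbf x^T$ is exactly that PCA term.

The braces denote a *trace* that each synapse accumulates over a block of fresh inputs while the weights stay fixed. Within a block, the input is integrated over windows of $h=1,\dots,k/2$ samples, and the learning rate depends on the window:
$$\{f\}\equiv\sum_{h=1}^{k/2}\frac{\omega_h}{B}\sum_{t=1}^Bf(\mathbf x_t^{(h)}),\qquad \omega_h\equiv\lambda\prod_{h'\ne h}\Big(\frac1h-\frac1{h'}\Big)^{-1}.\tag{2}$$
Each $\mathbf x_t^{(h)}$ is a sum of $h$ fresh inputs divided by $\sqrt h$. The constant $\lambda\in(0,1]$ is small enough that $\lambda(3b^2)^{k/2}|\kappa_j|\le1/2$ for every source allowed by the tail bound. The means in the global signals need not be known. They may be replaced by the values on one extra input drawn at the start of the block.

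For a symmetric matrix $Q$, let $m_Q\equiv(2E_x)^q(\mathbf x^TQ\mathbf x-\langle\mathbf x^TQ\mathbf x\rangle)$. The gate in Eq. (1) is $m_Q$ with $Q=(W^TW-I)/2$. The central identity (Lemma 1) is
$$\mathcal K(Q)\equiv\big\langle\{m_Q\,\mathbf x\mathbf x^T\}\big\rangle=\sum_jc_j\,(\mathbf a_j^TQ\mathbf a_j)\,\mathbf a_j\mathbf a_j^T,\qquad c_j\equiv\lambda\kappa_j|\mathbf a_j|^{2q}.\tag{3}$$
The Gaussian noise and all lower cumulants cancel exactly.

**The network.** Let $\varepsilon$ be the desired accuracy. Put
$$c_0\equiv\lambda\kappa_0/2,\qquad B\equiv\ell^{C_*}(M^{k/2}+M/\varepsilon^2),$$
where $C_*$ is a large constant. All counts are rounded up. Only one group of neurons broadcasts at a time.

*Stage 0 (orthogonalization).* The input passes through a cascade of layers, trained one after another. Each starts at $W=I$ and makes one anti-Hebbian update.

- Without noise, there are $O(\ell)$ layers and $\Delta W=\frac12(W-\overline{\mathbf u\mathbf x^T})$. The bar is a plain average over $B$ samples.
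- With noise, an auxiliary layer $\mathbf u=V\mathbf x$ starts at $V=0$ and makes $\ell$ pairs of updates $\Delta V=\pm(I-\{m_I\mathbf u\mathbf x^T\})$, first with $+$ and then with $-$. Then $O(\log\ell)$ layers use $\Delta W=\frac12(W-\{m_*\mathbf u\mathbf x^T\})$. The gate $m_*\equiv m_{(V+V^T)/2}/(2b^2)$ is computed from the raw input and the auxiliary layer.

The output of the cascade is the input of the later stages. If $A$ has orthonormal columns, Stage 0 can be omitted, and the network has a single layer.

*Stage 1 (learning the gates).* Let $\theta$ range over the multiples of $1/\ell$ with $c_0/2\le|\theta|\le1$. For each $\theta$ there are $P\equiv\ell^4$ pools of $M$ neurons. Put
$$T\equiv72\ell/c_0^2,\qquad\rho\equiv9/(9-\theta^2),\qquad\tau\equiv M^{-2}\rho^{-T}.$$
Each pool starts at $W=I+\tau G$, with its own matrix $G$ of independent standard Gaussian entries. It follows Eq. (1) for $2T$ blocks, with $\eta$ alternating between $1/(3-\theta)$ and $-1/(3+\theta)$. It is then frozen. We write $m_p$ for the gate of pool $p$ multiplied by $M^2/\theta$.

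*Stage 2 (following the gates).* For each $\theta$ there are $M\ell^3$ output neurons $u=\mathbf w\cdot\mathbf x$. Each has a uniformly random initial unit vector $\mathbf w$ and fixed independent standard Gaussian sensitivities $\xi_1,\dots,\xi_P$. The pools broadcast in turn, for one block each. After each of $\ell^3$ such cycles,
$$\mathbf w\leftarrow\mathbf w+\frac1{4\ell\sqrt P}\sum_p\xi_p\{m_pu\mathbf x\},\tag{4}$$
and $\mathbf w$ is rescaled to unit length.

*Stage 3 (selection and refinement).* In one more cycle, each neuron measures $S\equiv P^{-1}\sum_p\{m_pu^2\}^2$. It survives if $S\ge1-c_0/50$. Each survivor makes $\ell^2$ ungated updates $\mathbf w\leftarrow\{u^{k-1}\mathbf x\}$, rescaling after each one.

The network has $O(M\ell^5)$ neurons and uses $O(\ell^8)$ blocks. Its memory and its work per sample are $\tilde O(M^2)$ for every $k$.

**Sample complexity of the gated network.** We first consider the noiseless model, in which Gaussian components may be among the sources.

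**Theorem 1.** *Suppose that $\mathbf z=0$, that the singular values of $A$ lie in $[M^{-D},1]$, and that $M^{-D}\le\varepsilon\le1$. After one pass over $\tilde O(M^{k/2}+M/\varepsilon^2)$ samples, the following hold w.o.p.*

*(a) Every surviving output satisfies $\langle(u\mp s_j)^2\rangle\le\varepsilon^2$ for some $j$ and some sign.*

*(b) Every $j$ with $|\kappa_j|\ge\kappa_0$ occurs in (a).*

The cumulants may have either sign and may coincide. The remaining sources only have to satisfy the tail bound, and they may be polynomially stronger than the targets. For $k=4$, the term $M/\varepsilon^2$ matches the minimax lower bound up to logarithms[8].

Every non-Gaussian source with exponential tails has a nonzero even cumulant of order at least four. Otherwise the difference of two independent copies would be Gaussian, contrary to Cramér's decomposition theorem. Thus, if the source laws come from a fixed finite family, running $k=4,6,\dots$ in turn extracts every non-Gaussian source. For fixed $\varepsilon$, source $j$ appears after $\tilde O(M^{k_j/2})$ samples, where $k_j$ is the order of its first such cumulant.

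With sensor noise, whitening no longer makes the columns of $A$ orthogonal, and the goal is to identify their directions.

**Theorem 2.** *Suppose that the singular values of $A$ lie in $[1/b,1]$, that $|\kappa_j|\ge\kappa_0$ for all $j$, and that the unknown noise covariance has norm at most $b$. Let $\ell^{-D}\le\varepsilon\le1$. After one pass over $\tilde O(M^{k/2})$ samples, the following hold w.o.p.*

*(a) Every surviving output equals $\mathbf K\cdot\mathbf s$ plus Gaussian noise, where $\mathbf K$ is within angle $\varepsilon$ of some coordinate axis $j$. Its trace $\{u^{k-1}\mathbf x\}$ with the raw input is within angle $\varepsilon$ of $\pm\mathbf a_j$.*

*(b) Every $j$ occurs in (a).*

Because $b$ is arbitrary, the noise may exceed the sources by any fixed factor. Super-Gaussian sources are covered as well as sub-Gaussian ones.

**Rules without a third factor are slower.** We define a *two-factor rule* broadly. A neuron starts from a uniformly random unit vector $\mathbf w$. At each step it chooses a block length $B\ge1$, receives fresh inputs $\mathbf x_1,\dots,\mathbf x_B$, and computes $u_t=\mathbf w\cdot\mathbf x_t$. It then moves to the direction of a nonzero vector
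$$f_0\mathbf w+\sum_{t=1}^Bf_t\mathbf x_t.\tag{5}$$
The block length and the coefficients may depend arbitrarily on the past, and even on $A$. The only restriction is that the coefficients depend on the current block through $u_1,\dots,u_B$ alone.

This class contains nonlinear Hebbian rules with weight decay, sliding thresholds or adaptive rates. It also contains one-unit FastICA on fresh batches, and the windows of Eq. (2).

**Theorem 3.** *Suppose that $\mathbf z=0$ and that $A$ is an $M\times M$ orthogonal matrix. Suppose that each source has a density supported in $[-b,b]$, of total variation at most $b$, with standard Gaussian moments below order $k$. For every two-factor rule, w.o.p.,*
$$\max_j|\langle us_j\rangle|\le\ell/\sqrt M$$
*throughout the first $M^{k-1}/\ell^{4k}$ samples.*

By a union bound, polynomially many such neurons do no better, even if they share their histories.

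Uniform sources satisfy the hypotheses of both Theorems 1 and 3 with $k=4$. For larger $k$, truncate the Gaussian density far from the origin. Then add a small polynomial on $[-1,1]$ that restores the moments below order $k$ and shifts the $k$th. On these inputs, the gated network has found all $M$ sources polynomially earlier than any two-factor rule can find one.

## Discussion

The two global signals play different roles. Each factor $E_x$ contracts two indices of the cumulant tensor at a cost of $M$ in variance, whereas two extra powers of a random neuron's output cost $M^2$ in signal-to-noise ratio. The signal $E_u-E_x$ makes the remaining fourth-order problem linear in $W^TW$. Stage 1 then suppresses the part of the gate that carries no information about the sources, which saves one more factor of $M$. In ref. 2, the dependence of the PCA term on kurtosis appeared as a correction to its stability condition. Here that dependence drives the separation.

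Several ingredients come from earlier work.

- Eigenmatrices of the cumulant operator underlie JADE[14]. Gating by the output norm was used for ICA in a network with lateral connections[3].
- Partial traces[15], the input norm[16] and matrix overparameterization[11] are known to speed up the search for a single direction.
- Stage 2 uses random contractions, as in tensor decomposition[17], and the noisy power method[18].
- Stage 3 uses the FastICA iteration[19]. Stage 0 combines a classical decorrelation iteration[20] with cumulant-based orthogonalization[13].

The contribution here is a local process that recovers all sources at the $M^{k/2}$ threshold for every even $k$, in quadratic memory and also in unknown noise, together with a lower bound for all adaptive two-factor rules.

The results have limits. They concern a staged schedule with block updates, and they do not establish convergence of the EGHR at a constant learning rate. The pools need polynomial numerical precision, the logarithmic factors are large, and a source may be represented by several outputs. The optimality of $M^{k/2}$ rests on low-degree evidence[8,9] and is not proved here. Odd cumulants may allow faster learning of skewed sources. Theorem 3 does not cover lateral mixing of outputs, nonlinear presynaptic factors, or reuse of samples.

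Within these limits, the results give the third factor a computational role. Theorem 3 permits any modulatory signal computed from earlier blocks. The speed-up therefore requires a signal that reports on the same inputs as the Hebbian product that it gates.

## Methods

We first compute the mean and fluctuations of a trace. Next, we follow the four stages to prove Theorems 1 and 2. Finally, we prove Theorem 3.

Throughout, $M$ is large, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The constants $c,C>0$ may change between lines and do not depend on $C_*$, which is chosen last. We put $\delta\equiv\varepsilon\ell^{-6}$. Every union bound involves polynomially many events.

We use two published inequalities. For martingale differences $X_t$ and $p\ge2$[21],
$$\Big\|\sum_tX_t\Big\|_p^2\le(p-1)\sum_t\|X_t\|_p^2.\tag{6}$$
For independent centered symmetric $M\times M$ matrices $X_t$ and $p\ge2\log M$ (Theorem A.1 of ref. 22, after symmetrization),
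$$\Big\|\,\big\|\textstyle\sum_tX_t\big\|\,\Big\|_p\le C\sqrt p\,\big\|\sum_t\langle X_t^2\rangle\big\|^{1/2}+Cp\,\big\|\max_t\|X_t\|\,\big\|_p.\tag{7}$$

**Mean and fluctuations of a trace.**

**Lemma 1.** *Let $f$ be an even polynomial of degree at most $k$, and let $f_k$ be its homogeneous part of degree $k$. Then $\langle\{f\}\rangle=\lambda\sum_j\kappa_jf_k(\mathbf a_j)$.*

*Proof.* The cumulants of order $r$ of $\mathbf x^{(h)}$ are $h^{1-r/2}$ times those of $\mathbf x$. A moment of order $2e$ is a sum of products of cumulants over partitions without singletons. A partition into $i$ parts, $1\le i\le e$, carries the factor $h^{i-e}$.

Hence $\langle f(\mathbf x^{(h)})\rangle$ is a polynomial in $1/h$ of degree at most $k/2-1$. Only $2e=k$ and $i=1$ contribute to the coefficient of that degree. Since the $k$th cumulant tensor of $\mathbf x$ is $\sum_j\kappa_j\mathbf a_j^{\otimes k}$, this coefficient is $\sum_j\kappa_jf_k(\mathbf a_j)$. By Lagrange interpolation, the weights $\omega_h/\lambda$ extract it. ∎

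This proves Eq. (3), whatever constants are used to center the global signals. Write $\hat{\mathcal K}(Q)\equiv\{m_Q\mathbf x\mathbf x^T\}$.

**Lemma 2.** *Suppose that $\|A\|\le2$, $\|\mathrm{Cov}\,\mathbf z\|\le\ell^C$ and $\|s_j\|_p\le Cp$. Fix $Q$ and unit vectors $\mathbf v,\mathbf w$ before the block. Then, w.o.p.,*
$$\|\hat{\mathcal K}(Q)-\mathcal K(Q)\|+\sqrt M\,\big|\mathbf v^T(\hat{\mathcal K}(Q)-\mathcal K(Q))\mathbf w\big|\le\ell^C\sqrt{M^{k/2}/B}\;\|Q\|.\tag{8}$$
*Moreover, $\overline{\mathbf x\mathbf x^T}$ and $\{(\mathbf w\cdot\mathbf x)^{k-1}\mathbf x\}$ are within $\ell^C\sqrt{M/B}$ of their means.*

*Proof.* For each window, $\mathbf x^{(h)}$ is the image, under a matrix of norm at most $\ell^C$, of a vector $\mathbf y$ with independent centered coordinates satisfying $\|y_i\|_p\le Cp$. A centered quadratic form in $\mathbf y$, with matrix $N$, is the sum of the martingale differences
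$$N_{ii}(y_i^2-\langle y_i^2\rangle)+2y_i\sum_{l<i}N_{il}y_l .$$
Apply Eq. (6) to linear forms and then to this sum. For $p\le C\ell^2$ and every window, we obtain
$$\|\mathbf v\cdot\mathbf x\|_p\le\ell^C,\qquad\|\mathbf x^TQ\mathbf x-\langle\mathbf x^TQ\mathbf x\rangle\|_p\le\ell^C\sqrt M\,\|Q\|.$$
Hölder's inequality gives $\|m_Q\|_p\le\sigma\equiv\ell^CM^{(q+1)/2}\|Q\|$. If the centering uses one extra input, the same bound holds w.o.p. conditionally on that input.

Take $p=\ell^2$, so that $B^{1/p}\le e$. By Eq. (6), the average of $m_Q(\mathbf v\cdot\mathbf x)(\mathbf w\cdot\mathbf x)$ deviates by at most $\ell^C\sigma/\sqrt B$ in $L^p$. Also,
$$\sup_{|\mathbf v|=1}\langle m_Q^2|\mathbf x|^2(\mathbf v\cdot\mathbf x)^2\rangle\le\ell^C\sigma^2M.$$
Thus Eq. (7) bounds the deviation of the average of $m_Q\mathbf x\mathbf x^T$ by $\ell^C\sigma(\sqrt{M/B}+M/B)$. Markov's inequality and $q+2=k/2$ give Eq. (8).

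The same matrix argument with gate $1$ handles $\overline{\mathbf x\mathbf x^T}$. The scalar argument, applied to each coordinate, handles the last trace. ∎

By the choice of $C_*$, the right side of Eq. (8) is at most $\|Q\|$ times any prescribed negative power of $\ell$. The other two errors are at most $\delta$ times any such power.

**Analysis of Stage 0.**

**Lemma 3.** *Let $A_0$ have singular values in $[\sigma_0,1]$. Let $A_{t+1}=\frac12(3I-\Sigma_t)A_t$, where $\|\Sigma_t-A_tA_t^T\|\le\delta'\equiv\delta/100$ whenever $\|A_t\|\le2$. Then $\|A_t^TA_t-I\|\le\delta$ for $t\ge C\log(1/(\sigma_0\delta))$.*

*Proof.* Suppose $\|A_t\|\le1+\delta'$. Then $N\equiv\frac12(3I-A_tA_t^T)\succeq I/2$, so $A_{t+1}=(I+E)NA_t$ with $\|E\|\le\delta'$. Multiplication by $N$ maps each singular value $\sigma$ of $A_t$ to
$$\sigma(3-\sigma^2)/2=1-(1-\sigma)^2(2+\sigma)/2\le1.$$
Hence $\|A_{t+1}\|\le1+\delta'$. The smallest singular value grows by a factor of at least $5/4$ until it exceeds $1/2$. After that, its shortfall $e_t$ below $1$ satisfies $e_{t+1}\le\frac34e_t+2\delta'$. ∎

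Without noise, Lemmas 2 and 3 apply with $\Sigma_t$ the sample covariance at layer $t$. Thus $O(\ell)$ layers suffice.

With noise, let $H_0\equiv\mathcal K(I)=A\,\mathrm{Diag}[c_j|\mathbf a_j|^2]\,A^T$. Its norm is at most $1$, and its pseudoinverse is
$$H_0^+=(A^+)^T\,\mathrm{Diag}[c_j^{-1}|\mathbf a_j|^{-2}]\,A^+ .$$
So its nonzero eigenvalues have modulus at least $c$. By Eq. (8), a pair of updates of the auxiliary layer gives
$$V\mapsto V(I-H_0^2)+H_0+O\big(\ell^{-6}(1+\|V\|)\big).$$
Without the error, the solution after $t$ pairs is the bounded matrix $H_0^+(I-(I-H_0^2)^t)$. Since $\|I-H_0^2\|\le1$, the errors at most add up. After $\ell$ pairs, therefore, $\|V-H_0^+\|=o(1)$.

It follows that $c_j\,\mathbf a_j^TV\mathbf a_j=(1+o(1))|\mathbf a_j|^{-2}$ uniformly in $j$. Hence
$$\langle\{m_*\mathbf x\mathbf x^T\}\rangle=A_0A_0^T,\qquad A_0\equiv A\,\mathrm{Diag}[\alpha_j],\qquad\alpha_j^2\in[1/(3b^2),1].$$
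Let $L$ be the product of the layers trained so far. The next layer uses $\Sigma_t=L\{m_*\mathbf x\mathbf x^T\}L^T$, whose mean is $A_tA_t^T$ with $A_t=LA_0$. Lemma 3 requires $O(\log\ell)$ layers, each of norm at most $2$. So $\|L\|\le\ell^C$, and Eq. (8) supplies the accuracy $\delta'$. Finally, we replace $s_j$ by $s_j/\alpha_j$.

In both cases we reuse the symbols $\mathbf x,A,\mathbf z,\kappa_j,c_j$ for the output of the cascade. Lemma 2 still applies, and
$$\|A^TA-I\|\le\delta\le\ell^{-6},\qquad|c_j|\le1\ \text{ for all }j,\qquad|c_j|\ge c_0\ \text{ for every target } j.$$
Here a *target* is a source whose original cumulant has modulus at least $\kappa_0$. Let $\mathbf e_j$ be the orthonormal columns of $A(A^TA)^{-1/2}$. This matrix is within $\delta$ of $A$.

**Analysis of Stage 1.** Fix $\theta$ and define
$$F(y)\equiv1-(y-\theta)^2/9,\qquad\gamma_j\equiv(c_j/\theta)F(c_j)^T.$$
We have $0<F\le1$ on $[-1,1]$, and $|\gamma_j|\le\exp\big(|c_j-\theta|/|\theta|-T(c_j-\theta)^2/9\big)$. Consequently,
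$$|\gamma_j|\le1+C/\ell;\qquad|c_j-\theta|\le1/\ell\ \Rightarrow\ \gamma_j\ge1-C/\ell;\qquad|\gamma_j|\ge\tfrac12\ \Rightarrow\ |c_j|\ge c_0/4.\tag{9}$$

**Lemma 4.** *For a pool with initial matrix $G$, put $g_j\equiv\mathbf a_j^TG\mathbf a_j$. Let $Y\equiv M^2(W^TW-I)/2$ at the end of Stage 1. Then, w.o.p.,*
$$\|Y\|\le C\ell,\qquad\Big\|\mathcal K(Y)/\theta-\sum_j\gamma_jg_j\,\mathbf e_j\mathbf e_j^T\Big\|\le C\ell^{-4}.\tag{10}$$

*Proof.* Let $\mathbf d(Q)\equiv(\mathbf a_j^TQ\mathbf a_j)_j$ and $\Gamma_{jl}\equiv(\mathbf a_j\cdot\mathbf a_l)^2$. The absolute row sums of $\Gamma-I$ are at most $4\delta$. By Eq. (3),
$$\mathbf d(\mathcal K(Q))=\Gamma\,\mathrm{Diag}[c_j]\,\mathbf d(Q),\qquad\|\mathcal K(Q)\|\le2|\mathbf d(Q)|_\infty\le4\|Q\|.\tag{11}$$
Call a matrix $Z$ *negligible for $Q$* if
$$\|Z\|+\sqrt M\,|\mathbf d(Z)|_\infty\le C\ell^{-6}\|Q\|.$$
By Eq. (11), $\mathcal K$ preserves this property.

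Let $Q=(W^TW-I)/2$. One block replaces $W$ by $W(I+\eta\hat{\mathcal K}(Q))$. If $\|Q\|\le1/M$, it therefore replaces $Q$ by $Q+\eta\hat{\mathcal K}(Q)+O(\|Q\|^2)$. By Eq. (8), this equals $Q+\eta\mathcal K(Q)$ plus a negligible matrix. The two learning rates satisfy
$$\Big(1+\frac y{3-\theta}\Big)\Big(1-\frac y{3+\theta}\Big)=\rho F(y).$$
Let $Y_t$ be the value of $Q/(\tau\rho^t)$ after $2t$ blocks. As long as $\|Y_t\|\le5\sqrt M$, we have $\|Q\|\le CM^{-3/2}$ in both of the next blocks. Hence $Y_{t+1}=F(\mathcal K)Y_t+Z_t$, with $Z_t$ negligible for $Y_t$.

Put $\mathbf d_t\equiv\mathbf d(Y_t)$. Since $F(0)\le1-c_0^2/36$, Eq. (11) gives
$$\|Y_{t+1}\|\le(1-c_0^2/72)\|Y_t\|+C|\mathbf d_t|_\infty,$$
$$\big|\mathbf d_{t+1}-\mathrm{Diag}[F(c_j)]\,\mathbf d_t\big|_\infty\le C\ell^{-6}\big(|\mathbf d_t|_\infty+\|Y_t\|/\sqrt M\big).$$

Initially, $Y_0=(G+G^T+\tau G^TG)/2$. So, w.o.p., $\|Y_0\|\le4\sqrt M$, $|g_j|\le\ell$ and $d_{0,j}=g_j+O(1/M)$. Induction on $t\le T$ now yields
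$$|\mathbf d_t|_\infty\le2\ell,\qquad\|Y_t\|\le4\sqrt M(1-c_0^2/72)^t+C\ell,\qquad|d_{t,j}-F(c_j)^tg_j|\le C(t+1)\ell^{-5}.$$
Since $Y=Y_T$, the first claim follows. For the second, insert $\mathbf d_T$ into Eq. (3). Replacing the columns $\mathbf a_j$ by $\mathbf e_j$ then costs at most $C\delta\ell$ in norm. ∎

**Analysis of Stage 2.** Fix a target $j$, and choose $\theta$ with $|c_j-\theta|\le1/\ell$. Let $H_p$ be the matrix $\mathcal K(Y)/\theta$ of pool $p$, and let $g_{lp}$ be its Gaussian coefficients. Within a pool these have covariance $\Gamma$, and the coefficients of different pools are independent. Put $\mathbf g_l\equiv(g_{l1},\dots,g_{lP})/\sqrt P$. Bernstein's inequality gives, w.o.p. and for all $l\ne l'$,
$$|\mathbf g_l|^2=1+O(1/\ell),\qquad\mathbf g_l\cdot\mathbf g_{l'}=O(1/\ell).\tag{12}$$
We condition on the pools.

For a neuron with sensitivities $\boldsymbol\xi$, define
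$$H\equiv P^{-1/2}\sum_p\xi_pH_p,\qquad\psi_l\equiv\gamma_l\,\mathbf g_l\cdot\boldsymbol\xi .$$
W.o.p., all neurons satisfy $|\boldsymbol\xi|\le3\ell^2$ and $\max_l|\psi_l|\le\ell$. Then Eq. (10) gives
$$\Big\|H-\sum_l\psi_l\,\mathbf e_l\mathbf e_l^T\Big\|\le C\ell^{-2}.\tag{13}$$
Let $\mathbf v$ be a top unit eigenvector of $H$.

*Some neuron prefers source $j$.* Put $t_0\equiv\sqrt{2\ell}$. By Eqs (9) and (12), $\psi_j$ is centered Gaussian with variance $1+O(1/\ell)$. It therefore lies in $[t_0+\ell^{-1/2},\,t_0+2\ell^{-1/2}]$ with probability at least $c/(M\sqrt\ell)$.

Given such a value, every other $\psi_l$ has mean $O(\ell^{-1/2})$ and variance at most $1+C/\ell$. So it exceeds $t_0$ with probability at most $C/(M\sqrt\ell)$. With conditional probability at least $1/2$, none of them does. Independently, the initial weights satisfy $|\mathbf v\cdot\mathbf w|\ge M^{-1/2}$ with probability at least $c$.

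Among $M\ell^3$ independent neurons, one has all these properties, except with probability $\exp(-c\ell^{5/2})$.

*That neuron converges.* By Eq. (13) and the Weyl and Davis–Kahan inequalities, $\mathbf v$ is within $o(1)$ of $\pm\mathbf e_j$. The eigenvalues of $I+H/(4\ell)$ lie in $[1/2,3/2]$, and the top two satisfy $\Lambda_1-\Lambda_2\ge\ell^{-3/2}/8$.

By Eqs (8) and (10), the right side of Eq. (4) equals $(I+H/(4\ell))\mathbf w$ plus an error. The error has norm at most $C\ell^{-4}$, and its component along $\mathbf v$ is at most $C\ell^{-4}/\sqrt M$.

Let $\varphi$ be the tangent of the angle between $\mathbf w$ and the line through $\mathbf v$. Initially $\varphi\le\sqrt M$. While this holds, the next value satisfies
$$\varphi'\le\frac{\Lambda_2\varphi+C\ell^{-4}(1+\varphi)}{\Lambda_1-C\ell^{-4}}\le(1-c\ell^{-3/2})\varphi+C\ell^{-4}.$$
So the bound persists, and $\varphi=o(1)$ after $\ell^3$ cycles. Thus, w.o.p., every target $j$ has a neuron with $(\mathbf e_j\cdot\mathbf w)^2=1-o(1)$ and $\gamma_j=1-o(1)$.

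**Analysis of Stage 3 and proof of Theorems 1 and 2.** Consider any output neuron, for any $\theta$, and put $\pi_l\equiv(\mathbf e_l\cdot\mathbf w)^2$. Then $\sum_l\pi_l\le1$. By Eqs (8) and (10),
$$\{m_pu^2\}=\sum_l\pi_l\gamma_lg_{lp}+O(\ell^{-4}).$$
Equation (12) now gives
$$S=\Big|\sum_l\pi_l\gamma_l\mathbf g_l\Big|^2+o(1)=\sum_l\pi_l^2\gamma_l^2+o(1).$$
Hence the neurons found above survive.

Conversely, every survivor has an index $j$ with $\pi_j\gamma_j^2\ge1-c_0/45$. By Eq. (9), $\pi_j\ge1-c_0/40$ and $|c_j|\ge c_0/4$. Let $\varphi$ now be the tangent of its angle to the line through $\mathbf e_j$, so that $\varphi^2\le c_0/39$. Lemmas 1 and 2 give
$$\{u^{k-1}\mathbf x\}=\sum_lc_l(\mathbf e_l\cdot\mathbf w)^{k-1}\mathbf e_l+O(\delta)$$
in Euclidean norm. The terms with $l\ne j$ together have norm at most $(\varphi\sqrt{\pi_j})^{k-1}$. Therefore
$$\varphi'\le5\varphi^{k-1}/c_0+C\delta\le\varphi/3+C\delta.$$
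After $\ell^2$ updates, $A^T\mathbf w$ is within $C\delta$ of the $j$th signed coordinate vector. Without noise, $u=(A^T\mathbf w)\cdot\mathbf s$ and $C\delta\le\varepsilon$. This proves Theorem 1.

With noise, undoing the rescaling gives $K_l=(A^T\mathbf w)_l/\alpha_l$. So $\mathbf K$ is within angle $C\delta$ of axis $j$. In the original variables, the trace with the raw input has mean $\lambda\sum_l\kappa_lK_l^{k-1}\mathbf a_l$. Its $j$th term has norm at least $c$. The sum of the other terms and the fluctuation has norm at most $C\delta$. This proves Theorem 2. ∎

**What one output reveals about a source.** We now assume the hypotheses of Theorem 3. By rotation, take $A=I$. Put $\beta\equiv\ell/\sqrt M$.

**Lemma 5.** *Let $\mathbf w$ be a unit vector with $|\mathbf w|_\infty\le\beta$, and let $u=\mathbf w\cdot\mathbf s$. For almost every $u\in[-\ell,\ell]$, every $j$ and every unit vector $\mathbf v$,*
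$$\big|\langle s_j\mid u\rangle-w_ju\big|\le\Delta\equiv C(\beta\ell)^{k-1},\qquad\langle e^{\mathbf v\cdot\mathbf s}\mid u\rangle\le Ce^{\ell^2/2}.\tag{14}$$

*Proof.* Let $\phi_l(\zeta)\equiv\langle e^{\zeta s_l}\rangle$. For real $|\alpha|\le1$, the density of $s_l$ tilted by $e^{\alpha s_l}$ has total variation at most $C$. Its characteristic function $\chi$ therefore satisfies $|\chi(t)|\le C/|t|$.

We use Cramér's inequality[23]: if $|\chi(t)|\le1/2$ for all $|t|\ge t_1$, then $|\chi(t)|\le1-3t^2/(32t_1^2)$ for $|t|<t_1$. Together, the two bounds give
$$|\phi_l(\alpha+it)|\le\phi_l(\alpha)(1+t^2)^{-c}.$$
For a small constant $\beta_0\ge\beta$, concavity gives $\log(1+w_l^2t^2)\ge(w_l^2/\beta_0^2)\log(1+\beta_0^2t^2)$. Hence, for $|\alpha_l|\le1$ and any product that omits at most one index,
$$\prod_l|\phi_l(\alpha_l+iw_lt)|\le C(1+|t|)^{-k-2}\prod_l\phi_l(\alpha_l).\tag{15}$$
In particular, $u$ has a compactly supported, continuously differentiable density $p$.

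Define $R_j(u)\equiv p(u)\langle s_j\mid u\rangle+w_jp'(u)$. Then
$$\int e^{\zeta u}R_j(u)\,du=\big[\phi_j'(w_j\zeta)-w_j\zeta\,\phi_j(w_j\zeta)\big]\prod_{l\ne j}\phi_l(w_l\zeta).$$
The moments below order $k$ are Gaussian, so $\phi_j'(\zeta)-\zeta\phi_j(\zeta)$ vanishes to order $k-1$ at zero. It is therefore bounded by $C|\zeta|^{k-1}$ on the strip $|\mathrm{Re}\,\zeta|\le1$.

For $|u|\le\ell$, we also have $\prod_{l\ne j}\phi_l(w_lu)\le\exp(u^2/2+C\beta\ell^3)$. Inverting the transform along $\mathrm{Re}\,\zeta=u$ and using Eq. (15) gives
$$|R_j(u)|\le C(|w_j|\ell)^{k-1}e^{-u^2/2}.$$

Now $\sum_lw_lR_l=up+p'$. So $|(e^{u^2/2}p)'|\le C\beta^{k-2}\ell^{k-1}=o(1/\ell)$ on $[-\ell,\ell]$. This interval has probability at least $1/2$, and hence $p(u)\ge ce^{-u^2/2}$ on it. The first claim follows from
$$p(u)\big(\langle s_j\mid u\rangle-w_ju\big)=R_j-w_j\sum_lw_lR_l.$$

Finally, $p(u)\langle e^{\mathbf v\cdot\mathbf s}\mid u\rangle$ has Fourier transform $\prod_l\phi_l(v_l+iw_lt)$. By Eq. (15) and Hoeffding's lemma, this function of $u$ is at most $Ce^{b^2/2}$. Dividing by $p(u)$ gives the second claim. ∎

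**Proof of Theorem 3.** Let $n\equiv M^{k-1}/\ell^{4k}$, so that $n\Delta^2=o(1)$. Condition on the past. Consider a step that starts with $|\mathbf w|_\infty\le\beta$ and ends within the first $n$ samples.

Put $\mathbf r_t\equiv\mathbf s_t-u_t\mathbf w$, which is orthogonal to $\mathbf w$. The vector in Eq. (5) equals
$$a\mathbf w+\mathbf r,\qquad\mathbf r\equiv\sum_{t\ge1}f_t\mathbf r_t,$$
where $a$ and the $f_t$ are determined by the outputs. If all $f_t$ with $t\ge1$ vanish, only the sign of $\mathbf w$ can change, and Eq. (16) below holds trivially with $y_*=y$. Otherwise we scale so that $\sum_{t\ge1}f_t^2=1$.

Call the step *good* if all $|u_t|\le\ell$ and, in the second case, $|\mathbf r|^2\ge M/4$.

*The step is good w.o.p.* By Hoeffding's inequality, w.o.p. all $|u_t|\le\ell$ and all $|\mathbf r_t|^2\ge3M/4$. Given outputs in $[-\ell,\ell]$, the $\mathbf r_t$ are independent. By Eq. (14), their means satisfy $|\boldsymbol\mu_t|_\infty\le\Delta$.

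Let $\tilde{\mathbf r}_t\equiv\mathbf r_t-\boldsymbol\mu_t$ and $\mathbf X_t\equiv\sum_{i\le t}f_i\tilde{\mathbf r}_i$. Take conditional $L^p$ norms with $p=\ell^2$. The second bound in Eq. (14) gives $\|\mathbf v\cdot\tilde{\mathbf r}_t\|_p\le C\ell^2$ for every unit $\mathbf v$. Equation (6), applied to each coordinate, gives $\|\,|\mathbf X_t|\,\|_p\le C\ell\sqrt M$. In the identity
$$|\mathbf X_B|^2=\sum_tf_t^2|\tilde{\mathbf r}_t|^2+2\sum_tf_t\,\tilde{\mathbf r}_t\cdot\mathbf X_{t-1},$$
the last sum is a martingale. By Eq. (6), its $L^p$ norm is at most $C\ell^4\sqrt M$. So $|\mathbf X_B|^2\ge M/2$ w.o.p. Since $|\mathbf r-\mathbf X_B|\le\sqrt{BM}\,\Delta=o(\sqrt M)$, the step is good w.o.p.

*A potential for each coordinate.* Fix $j$, and put $y\equiv\sqrt M\,w_j$. Define $\vartheta$ by
$$(\cos\vartheta,\sin\vartheta)\equiv(a,\sqrt M/2)\big/\sqrt{a^2+M/4}.$$
After a good step, the new value of $|y|$ is at most $|y_*|$, where
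$$y_*\equiv y\cos\vartheta+2r_j\sin\vartheta$$
and $r_j$ is the $j$th coordinate of $\mathbf r$.

Condition only on outputs in $[-\ell,\ell]$. Then $\vartheta$ is fixed, and $r_j$ has a mean $\mu$ with $\mu^2\le B\Delta^2$. Let $\bar y$ be the mean of $y_*$. Hoeffding's lemma gives
$$\langle e^{t(y_*-\bar y)}\rangle\le\exp(2b^2t^2\sin^2\vartheta).$$
Put $\nu\equiv1/(32b^2)$ and $\varsigma\equiv\frac14\sin^2\vartheta$. Write $e^{\nu y_*^2}$ as the average of $e^{\sqrt{2\nu}Zy_*}$ over a standard Gaussian $Z$. This gives
$$\langle e^{\nu y_*^2}\rangle\le(1-\varsigma)^{-1/2}\exp\big(\nu\bar y^2/(1-\varsigma)\big).$$
By Cauchy–Schwarz, $\bar y^2\le(y^2+8\mu^2)(1-2\varsigma)$. Also, $(1-2\varsigma)/(1-\varsigma)\le1-\varsigma$ and $(1-\varsigma)^{-1/2}\le e^\varsigma$. Therefore, for every choice of the coefficients,
$$\langle e^{\nu y_*^2}\rangle\le e^{8\nu B\Delta^2}\,e^{(1-\varsigma)\nu y^2+\varsigma}\le e^{8\nu B\Delta^2}\big(e^{\nu y^2}+e\big).\tag{16}$$

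*Summing over steps.* Let $y_i$ be the value of $y$ after $i$ steps, and let $n_i$ be the number of samples used. Let $\mathcal E_i$ be the event that $n_i\le n$ and that each of the first $i$ steps started with $|\mathbf w|_\infty\le\beta$ and was good. Define
$$\Phi_i\equiv\mathbf 1_{\mathcal E_i}\exp(\nu y_i^2-8\nu n_i\Delta^2).$$
Equation (16) gives $\langle\Phi_i\rangle\le\langle\Phi_{i-1}\rangle+e$. The uniform initialization gives $\langle\Phi_0\rangle\le C$. By Markov's inequality,
$$\Pr(\mathcal E_i\text{ and }|y_i|>\ell)\le Cn\,e^{-\nu\ell^2}\qquad(0\le i\le n).$$
Take a union bound over $i$, over $j$, and over the first step that is not good. W.o.p., $|\mathbf w|_\infty\le\beta$ throughout the first $n$ samples. Since $\langle us_j\rangle=w_j$, this proves Theorem 3. ∎
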